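# Reweighting the Odds: A Derivative-Free Proof of the MCGrad Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the main theoretical guarantee for MCGrad, the multicalibration algorithm of Tax et al. The guarantee bounds a predictor's multicalibration error in terms of how far the next boosting round moves it and how suboptimal that round is. Earlier arguments for the log loss rely on its gradient and smoothness. Ours rests on an exact identity and Jensen's inequality: if a predictor has average residual $b$ on a set, then weighting the two labels by $1+b$ and $1-b$ lowers the average log loss on that set by at least $b^2$. This proves the full guarantee, with a smaller constant and one term fewer.

## 1 Introduction

A predictor is *multicalibrated* if its predictions are unbiased on every score interval within every group of a given collection [8]. MCGrad [12] pursues this property by running gradient boosting in rounds, with each round receiving the latest predictions as an extra feature. The main theorem of Tax et al. [12, Proposition B.2] states that the predictor after $T$ rounds is $\alpha$-multicalibrated with

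$$
\alpha\le \frac{2}{\sqrt3}\,C_T\sqrt{\phi_T+\epsilon_T}. \tag{1}
$$

Here $\phi_T$ measures the change made by the next round, $\epsilon_T$ is that round's optimization error, and $C_T$ is a normalizing factor.

The original proof has three parts. **First**, convexity and smoothness of the loss give a quadratic estimate of the effect of an update. **Second**, an update is built from a worst group and interval, and two moment computations evaluate the estimate. **Third**, another second-order estimate compares the losses of consecutive rounds.

In this paper, we prove (1) without differentiating the loss. We keep the usual plan of repairing a biased set and comparing the result with the best available update. The difference lies in the repair: we reweight the two labels so that the change in loss can be written exactly and bounded by concavity of the logarithm (Section 3.1). The theorem follows in a few lines (Section 3.2). We then discuss what the proof shows about the hypotheses (Section 4) and credit the ideas it draws on (Section 5).

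## 2 Background on Multicalibration and MCGrad

Let $(X,Y)$ be a random pair in $\mathcal X\times\{0,1\}$. Its distribution is arbitrary and may be the empirical distribution of a dataset. A predictor is a measurable function $F:\mathcal X\to\mathbb R$, and its probabilistic version is $f=1/(1+e^{-F})\in(0,1)$. Thus $e^F=f/(1-f)$ is the predicted odds of label 1. The log loss is minus the logarithm of the probability assigned to the observed label:

$$
\mathcal L(z,y)=\log\bigl(1+e^{(1-2y)z}\bigr),\qquad R(F)=\mathbb E[\mathcal L(F(X),Y)].
$$

All predictors considered have finite $R(F)$. We omit the argument $X$ inside expectations, and identify a set $S\subseteq\mathcal X$ with the event $X\in S$.

**Multicalibration.** Let $\mathcal H$ be a set of indicators of groups in $\mathcal X$, and $\mathcal G$ the set of indicators of intervals in $[0,1]$. Put

$$
\Delta_{h,g}(f)=\bigl|\mathbb E[h\,g(f)\,(Y-f)]\bigr|,\qquad \tau_h(f)=\sqrt{\mathbb E[h\,f(1-f)]}.
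$$

**Definition 2.1** ([12]). The predictor $f$ is *$\alpha$-multicalibrated* ($\alpha$-MC) if $\Delta_{h,g}(f)\le\alpha\,\tau_h(f)$ for all $h\in\mathcal H$ and $g\in\mathcal G$.

Groups of probability zero impose no constraint, so we discard them.

**Boosting rounds.** Starting from $F_T$, the next round of MCGrad searches the linear span $V_T$ of the regression trees evaluated at $(x,f_T(x))$, and produces $F_{T+1}$. As in [12, Section 3.1 and Appendix B], the trees can express the intersection of a group with a score interval:

$$
h\cdot g(f_T)\in V_T\qquad\text{for all }h\in\mathcal H,\ g\in\mathcal G. \tag{2}
$$

This is the only property of the algorithm needed for the bound. Let $R_T^*=\inf_{v\in V_T}R(F_T+v)$. The quantities in (1) are

$$
\epsilon_T=R(F_{T+1})-R_T^*,\qquad
\phi_T=2\,\mathbb E|F_{T+1}-F_T|+\tfrac18\,\mathbb E\bigl[(F_{T+1}-F_T)^2\bigr],
$$

$$
C_T^2=\sup_{h,g}\frac{\mathbb E[g(f_T)\mid h=1]}{\mathbb E[f_T(1-f_T)\mid h=1]}
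=\sup_{h,g}\frac{\mathbb E[h\,g(f_T)]}{\tau_h(f_T)^2}.
$$

## 3 Reweighting: An Elementary Proof of the Bound

### 3.1 Repairing One Biased Set

We begin with the following task:

- **Given** a predictor whose average residual on a set $S$ is $b$;
- **Return** a constant shift of its logits on $S$ that lowers the average loss there by at least $b^2$.

Multiplying the odds by $(1+b)/(1-b)$ does this.

**Lemma 3.1.** *Let $F$ be a predictor, let $\mathbb P(S)>0$, and put $b=\mathbb E[Y-f\mid S]$. Then $\widetilde F=F+\mathbf 1_S\log\frac{1+b}{1-b}$ satisfies*

$$
R(\widetilde F)-R(F)\le \mathbb P(S)\log(1-b^2)\le-\mathbb P(S)\,b^2 .
$$

*Proof.* We have $|b|<1$ because $0<f<1$. Outside $S$ nothing changes. On $S$, the predicted probabilities of the labels 1 and 0 are multiplied by the weights $1+b$ and $1-b$, and then divided by the normalizer

$$
Z=(1+b)f+(1-b)(1-f)=1+b(2f-1).
$$

Let $W=1-b(2Y-1)$ be the weight of the label that was *not* observed. The two weights have product $1-b^2$, so the observed label has weight $(1-b^2)/W$. Hence, on $S$,

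$$
\mathcal L(\widetilde F,Y)-\mathcal L(F,Y)=\log Z+\log W-\log(1-b^2). \tag{3}
$$

The average $(Z+W)/2=1-b(Y-f)$ has conditional mean $1-b^2$ on $S$. By concavity of the logarithm,

$$
\mathbb E[\log Z+\log W\mid S]\le 2\log(1-b^2).
$$

So (3) has conditional mean at most $\log(1-b^2)\le -b^2$. ∎

### 3.2 Bounding the Multicalibration Error

The repaired predictor is among those available to the next round, so it cannot beat $R_T^*$.

**Proposition 3.2.** *The predictor $f_T$ is $\alpha$-MC with*

$$
\alpha= C_T\sqrt{\mathbb E|F_{T+1}-F_T|+\epsilon_T}\;\le\;\frac{2}{\sqrt3}\,C_T\sqrt{\phi_T+\epsilon_T}.
$$

*Proof.* Put $\gamma_T=R(F_T)-R_T^*\ge0$. Fix $h$ and $g$, and let $S=\{h\,g(f_T)=1\}$. We may assume $\mathbb P(S)>0$, as otherwise $\Delta_{h,g}(f_T)=0$.

Apply Lemma 3.1 to $F_T$ and $S$. By (2), $R(\widetilde F)\ge R_T^*$, so $\mathbb P(S)\,b^2\le\gamma_T$. Since $\Delta_{h,g}(f_T)=\mathbb P(S)\,|b|$, we obtain

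$$
\Delta_{h,g}(f_T)^2\le \mathbb P(S)\,\gamma_T\le C_T^2\,\tau_h(f_T)^2\,\gamma_T. \tag{4}
$$

Finally, $1+e^{z}\le e^{|z-z'|}(1+e^{z'})$ for all real $z,z'$. It follows that $\mathcal L(z,y)-\mathcal L(z',y)\le|z-z'|$ for both labels, and therefore

$$
\gamma_T=R(F_T)-R(F_{T+1})+\epsilon_T\le\mathbb E|F_{T+1}-F_T|+\epsilon_T\le\phi_T+\epsilon_T. \qquad ∎
$$

## 4 Learnings from the Proof

**Learning 1. The curvature of the loss is not needed.**
The proof uses no gradient formula, smoothness constant or Taylor remainder, and it does not optimize a step size. The step that replaces them is passing to the unobserved label in (3). This puts the prediction and the label inside logarithms of the same sign, and the average of the two arguments depends only on the residual $Y-f$.

**Learning 2. The next predictor plays a minor role.**
$F_{T+1}$ appears only in the last line of the proof and can be arbitrary. The bound therefore covers shrinkage and MCGrad's rescaling of the logits. The infimum $R_T^*$ need not be attained, and the quadratic term in $\phi_T$ can be dropped.

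**Learning 3. On a dataset, convergence needs fewer hypotheses.**
Tax et al. deduce vanishing error from (1) when $C_T$ is bounded and both $\phi_T$ and $\epsilon_T$ vanish. Appendix A shows that $\epsilon_T\to0$ suffices, provided the training loss does not increase.

## 5 Related Work

**Multicalibration from loss minimization.** Repairing a violated constraint and tracking the resulting drop in loss goes back, for multicalibration, to Hébert-Johnson et al. [8]. Kim et al. [10] use multiplicative updates and the log loss to obtain multiaccuracy. Błasiok et al. [1, 2] bound calibration and multicalibration errors by the loss that post-processing can remove, treating the log loss through its smoothness. Jin et al. [9] obtain multicalibration from tree ensembles under a loss saturation condition.

**Analyses of MCGrad.** The closest work is [12], from which we take the statement and the comparison with the optimum of the next round. Haimovich et al. [7] bound multicalibration error by the prediction gap and the optimization error for smooth losses, and also give a group-normalized version. They show that the gap vanishes under strong convexity along the trajectory and summable optimization errors. Globus-Harris and Livni Navon [6] analyze a squared-loss variant, in which the effect of a repair is found by expanding a square.

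**Reweighting.** Multiplying class probabilities by weights and renormalizing is the standard correction for a change of class priors [11]. The ratio $(1+b)/(1-b)$ and the quantity $1-b^2$ are familiar from AdaBoost [5], where $b$ is the correlation of a weak learner with the labels. Collins et al. [4] bound progress in the logistic loss through an exact formula and elementary inequalities. For a constant predictor, Lemma 3.1 yields the Bretagnolle–Huber inequality [3] for Bernoulli distributions, $\mathrm{KL}(q\,\|\,p)\ge-\log(1-(q-p)^2)$. Our contribution is to combine these ideas in identity (3), which handles predictions that vary over $S$. None of the cited results is used in the proof.

## 6 Conclusion & Limitations

The MCGrad bound follows from one reweighting of the labels, Jensen's inequality, and the fact that moving a logit by $s$ changes the loss by at most $|s|$. This argument also lowers the constant from $2/\sqrt3$ to $1$ and replaces $\phi_T$ by $\mathbb E|F_{T+1}-F_T|$.

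**Limitations.** First, the earlier proofs are not long, and ours shares their overall plan. The simplification lies in removing the second-order analysis and the computations around it. Second, our constant is not optimal. A tuned smoothness argument in the style of [1, 2] is also brief: the Taylor bound $\mathcal L(F+s,Y)\le\mathcal L(F,Y)-s(Y-f)+s^2/8$ at $s=4b$ leads to the constant $1/\sqrt2$, at the price of the derivative estimates avoided here. Third, identity (3) is specific to the binary log loss, which is the setting of (1), whereas smoothness arguments extend to other losses.

## A Convergence on a Finite Dataset

This appendix is not needed for Proposition 3.2. If the predictions on some group approach 0 or 1, then $C_T$ diverges and (1) need not imply convergence. On a dataset, we can avoid $C_T$ because the labels in any set sum to an integer.

**Proposition A.1.** *Let $\mathbb E$ be the mean over a dataset $\{(x_i,y_i)\}_{i=1}^n$, and let (2) hold in every round. If $R(F_T)$ is non-increasing and $\epsilon_T\to0$, then $\gamma_T\to0$, and $f_T$ is $(4\gamma_T)^{1/4}$-MC for all sufficiently large $T$.*

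*Proof.* The losses $R(F_T)$ are nonnegative and non-increasing, so they converge. Hence $\gamma_T=R(F_T)-R(F_{T+1})+\epsilon_T\to0$.

Take $T$ with $\gamma_T\le1/(4n^2)$. Fix $h$ and $g$, let $S=\{h\,g(f_T)=1\}$, and write $p_i=f_T(x_i)$ and $\Delta=\Delta_{h,g}(f_T)$. All sums below run over the indices $i$ with $x_i\in S$. The first inequality in (4) gives $\Delta\le\sqrt{\gamma_T}$, so

$$
\Bigl|\sum y_i-\sum p_i\Bigr|=n\Delta\le\tfrac12 .
$$

Thus $\sum y_i$ is a nearest integer to $\sum p_i$. Rounding each $p_i$ to the nearer of 0 and 1 and summing gives an integer that can be no closer. Therefore

$$
n\Delta\le\sum\min(p_i,1-p_i)\le2\sum p_i(1-p_i)\le2n\,\tau_h(f_T)^2 .
$$

Multiplying the two bounds on $\Delta$ gives $\Delta^2\le2\sqrt{\gamma_T}\,\tau_h(f_T)^2$, as required. ∎
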